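\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\man}{\mathcal{M}}
\newcommand{\CD}{\mathbb{C}^{\mathcal{D}}}
\newcommand{\av}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The steerable graph Laplacian \\ and an elementary proof of its convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph Laplacians approximate the Laplace-Beltrami operator of a data manifold at a rate that deteriorates with the dimension of the manifold. For manifolds of images closed under planar rotations, Landa and Shkolnisky introduced the steerable graph Laplacian, which uses every rotation of every image, and proved that it attains the rate of a manifold with one dimension less. The existing proofs split the manifold into directions along and across the orbits of the rotations. We give a short, self-contained proof that needs no such splitting and no asymptotics of second moments. Averaging a Gaussian kernel of width $\sqrt{\eps}$ over the rotations preserves its mean, and lowers its maximum to $O(\sqrt{\eps})$. Since the variance of a non-negative random variable is at most its maximum times its mean, the improved rate follows. The proof covers all sample sizes and kernel widths, and carries over to compact groups that need not act freely.
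\end{abstract}

\section{Introduction}

Many methods for processing high-dimensional data model it as a sample from a low-dimensional manifold $\man$, and learn the geometry of $\man$ through a graph Laplacian~\cite{BN,CL}. Given points $x_1,\ldots,x_N$ drawn uniformly from a manifold of dimension $d$, one forms the weights $W_{i,j}=\exp\{-\Vert x_i-x_j\Vert^2/\eps\}$. Singer~\cite{Singer} showed that for a smooth function $f$, with high probability,
\begin{equation}
\frac{4}{\eps}\cdot\frac{\sum_{j}W_{i,j}\,[f(x_i)-f(x_j)]}{\sum_j W_{i,j}}
=\Delta_\man f(x_i)+O\Big(\frac{1}{N^{1/2}\eps^{1/2+d/4}}\Big)+O(\eps), \label{eq:standard}
\end{equation}
where $\Delta_\man$ is the Laplace-Beltrami operator. The two error terms are called the variance and the bias, respectively.

In applications such as cryo-electron microscopy the data points are images, and a rotated image is as valid a sample as the original one. Landa and Shkolnisky~\cite{LS} exploited this by including all rotations of all images in the graph. Their main theorem~\cite[Theorem~2]{LS} states that the resulting \textit{steerable graph Laplacian} satisfies~\eqref{eq:standard} with $d-1$ in place of $d$.

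We know of three proofs of this theorem. The original one~\cite[Appendix~E]{LS} builds a $(d-1)$-dimensional slice transverse to the orbits and computes the volume form in the resulting coordinates. It then expands three second moments by nested Laplace-type integrals, and observes that their leading terms cancel. Rosen, Hoyos, Cheng, Kileel and Shkolnisky~\cite{RHCKS} extend the construction of such coordinates to compact matrix Lie groups. Hoyos and Kileel~\cite[Theorem~4.2]{HK} treat generically free actions of compact Lie groups, and obtain the three expansions by passing to the quotient manifold. Quotient manifolds also underlie the recent results of Vigder et al.~\cite{VHTAKM}, which concern invariant functions and free actions.

Our approach is to bound the variance by a maximum times a mean. The mean of the kernel is unaffected by averaging over rotations. Its maximum after averaging is bounded, through the triangle inequality, by a one-dimensional Gaussian integral. This bound is of order $\sqrt\eps$, which is exactly the worth of one dimension in~\eqref{eq:standard}.

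Several ingredients are borrowed. Computing the means by invariance of the volume is the first step in~\cite{HK}, and the bias expansion is classical~\cite{CL,Singer}. Bounding kernel sums by Bernstein's inequality and the Lipschitz continuity of $f$ is standard for graph Laplacians (see for example~\cite{HAL}). One convexity step is a device from Esseen's proof of the Kolmogorov-Rogozin inequality~\cite{Esseen}. Lastly, it is well known in statistics that averaging over orbits reduces variance~\cite{CDL} and can lower the effective dimension~\cite{TJ}. Closest in spirit to our argument is the work of Christie and Aston~\cite{CA}, who obtain this gain in regression by placing disjoint balls along an orbit.

This paper makes three contributions. First, we prove the theorem of~\cite{LS} without slices, quotients or second-moment expansions. The bias expansion and the concentration inequality are proved as well, so the argument relies on none of the cited results. Second, we obtain the theorem in a non-asymptotic form, with explicit dependence on the failure probability and on the image at which the operator is evaluated. Third, we show that the same proof applies to any compact group of unitary matrices and to any of its orbits.

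Section~\ref{sec:main} describes the setting, states the theorem, and illustrates the idea on the sphere. Section~\ref{sec:conclusions} compares the argument with the earlier ones. Appendix~\ref{app:proof} contains the entire proof, and Appendix~\ref{app:groups} treats other groups.

\section{Setting and main results}\label{sec:main}

\subsection{The setting}

We use the setting of~\cite{LS}. An image is represented by a vector $x\in\CD$ of expansion coefficients $x_{m,\ell}$, with an angular index $|m|\le M$ (where $M\geq 1$) and a radial index $1\le\ell\le\ell_m$. Rotation of the image by an angle $\varphi$ is the unitary map
\begin{equation}
x\mapsto x^\varphi,\qquad\qquad x^\varphi_{m,\ell}=x_{m,\ell}\,e^{\imath m\varphi}. \label{eq:rotation}
\end{equation}
Let $\man\subset\CD$ be a smooth compact submanifold without boundary, of real dimension $d$, which every rotation maps to itself. We use the sign convention $\Delta_\man=-\operatorname{div}\nabla$, under which the eigenvalues are non-negative. We also define
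\begin{equation}
\rho(x)=\Big(\sum_{m\neq0}\sum_{\ell=1}^{\ell_m}|x_{m,\ell}|^2\Big)^{1/2},
\end{equation}
which is the distance from $x$ to the subspace of radially symmetric images. Note that $\rho(x^\varphi)=\rho(x)$.

\subsection{The normalized steerable graph Laplacian and its convergence rate}

Given $x_1,\ldots,x_N\in\man$, consider the graph whose vertices are the pairs $(i,\vartheta)\in\{1,\ldots,N\}\times[0,2\pi)$, with weights and degrees
\begin{equation}
W_{i,j}(\vartheta,\varphi)=\exp\big\{-\Vert x_i^\vartheta-x_j^\varphi\Vert^2/\eps\big\},\qquad
D_{i,i}=\sum_{j=1}^N\int_0^{2\pi}W_{i,j}(\vartheta,\varphi)\,d\varphi.
\end{equation}
The weights depend on the angles only through $\varphi-\vartheta$, so $D_{i,i}$ does not depend on $\vartheta$. The normalized steerable graph Laplacian $\tilde L=I-D^{-1}W$ acts on a function $g$ of the vertices by
\begin{equation}
\{\tilde Lg\}(i,\vartheta)=\frac{1}{D_{i,i}}\sum_{j=1}^N\int_0^{2\pi}W_{i,j}(\vartheta,\varphi)\,\big[g(i,\vartheta)-g(j,\varphi)\big]\,d\varphi. \label{eq:L}
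\end{equation}
The following is~\cite[Theorem~2]{LS}, with the phrase ``with high probability'' made quantitative. As in the proof given there, the vertex $(i,\vartheta)$ is arbitrary and fixed in advance.

\begin{thm}\label{thm:main}
Assume that $\rho>0$ almost everywhere on $\man$, and let $x_1,\ldots,x_N$ be independent and uniformly distributed on $\man$. Let $f:\man\to\mathbb{R}$ be smooth, and put $g(i,\vartheta)=f(x_i^\vartheta)$. There is a constant $C$, depending only on $\man$, $M$ and $f$, with the following property. For every $N\geq1$, $\eps>0$, $s\ge1$ and vertex $(i,\vartheta)$, with probability at least $1-4e^{-s}$ (even conditionally on $x_i$),
\begin{equation}
\Big|\frac{4}{\eps}\{\tilde Lg\}(i,\vartheta)-\Delta_\man f(x_i^\vartheta)\Big|
\le\frac{C\,s^{3/2}}{\rho(x_i)^{1/2}}\cdot\frac{1}{N^{1/2}\eps^{1/2+(d-1)/4}}+C\eps. \label{eq:main}
\end{equation}
If $\rho(x_i)N\eps^{(d-1)/2}\ge Cs$, then $s^{3/2}$ can be replaced by $s^{1/2}$.
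\end{thm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:proof}. For fixed $s$ and $x_i$, the condition in its last sentence holds eventually whenever the right-hand side of~\eqref{eq:main} tends to zero.

\begin{remark}
The variance constant in~\cite{LS} also depends on $x_i$. A deterministic constant is obtained as follows. Given $\delta\in(0,1)$, the assumption on $\rho$ provides $\rho_0>0$ with $\Pr\{\rho(x_i)<\rho_0\}\le\delta/2$. Taking $s=\log(8/\delta)$, we get that with probability at least $1-\delta$,
\begin{equation}
\frac{4}{\eps}\{\tilde Lg\}(i,\vartheta)=\Delta_\man f(x_i^\vartheta)+O\Big(\frac{1}{N^{1/2}\eps^{1/2+(d-1)/4}}\Big)+O(\eps),
\end{equation}
with implied constants depending only on $\man$, $M$, $f$ and $\delta$.
\end{remark}

\subsection{Toy example}

The mechanism is visible on the sphere $\man=\{(x_{0,1},x_{1,1})\in\mathbb{R}\times\mathbb{C}:\ x_{0,1}^2+|x_{1,1}|^2=1\}$, the example used in~\cite{LS}. The orbit of a point $y$ is a parallel of radius $\rho(y)$. The kernel $x\mapsto\exp\{-\Vert x-y\Vert^2/\eps\}$ has height $1$ and is concentrated on a cap with area of order $\eps$, so its mean and its second moment are both of order $\eps$.

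If $\rho(y)\gg\sqrt\eps$, averaging over rotations spreads the same mass over a band around the parallel. The band has area of order $\rho(y)\sqrt\eps$, and the height drops to order $\sqrt\eps/\rho(y)$. The second moment drops by the same factor, so each image is worth about $\rho(y)/\sqrt\eps$ independent samples. At the poles, where $\rho(y)=0$, averaging leaves the kernel unchanged.

\section{Conclusions and discussion}\label{sec:conclusions}

We derived the convergence rate of the steerable graph Laplacian from a bound on the height of the averaged kernel (Lemma~\ref{lem:height}). Two choices account for the brevity of the proof. We subtract $f(x_i^\vartheta)$ from $f$ before estimating, so the cancellation between three second moments in~\cite{LS,HK} is replaced by the Lipschitz continuity of $f$. An upper bound then suffices, and we obtain it on each orbit separately, so we never need to know how the orbits fit together. In particular, symmetric images, at which the quotient of $\man$ may be singular, require no special treatment. The earlier proofs do yield the leading coefficients of the second moments, which ours does not, but these play no part in the theorem.

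\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We condition on $x_i$, and write $y=x_i^\vartheta$ and $\rho=\rho(y)=\rho(x_i)$, which is positive almost surely. The points $x_j$, $j\ne i$, remain independent and uniform. For a function $F$ on $\man$, we denote its mean under the uniform distribution by $\E F$. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\man$, $M$ and $f$.

Since $|\tilde Lg|\le2\max|f|$, the term $C\eps$ in~\eqref{eq:main} covers all $\eps$ above any fixed positive threshold. We may therefore assume that $\eps\le\eps_0$ for a small constant $\eps_0\le1/2$.

\subsection{The limit and bias terms}\label{app:bias}

Define the kernel, the scaled error, and the average over rotations by
\begin{equation*}
k_\eps(x)=e^{-\Vert x-y\Vert^2/\eps},\qquad
u(x)=\sqrt\eps\,\Big[\frac4\eps\big(f(y)-f(x)\big)-\Delta_\man f(y)\Big],\qquad
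\av[F](x)=\frac1{2\pi}\int_{-\pi}^{\pi}F(x^\varphi)\,d\varphi,
\end{equation*}
and put
\begin{equation}
K=\max\{1,\rho/\sqrt\eps\},\qquad n=NK\eps^{d/2},\qquad G=K\av[k_\eps],\qquad H=K\av[k_\eps u]. \label{eq:defs}
\end{equation}
One may think of $K$ as the number of samples each image is worth, and of $n$ as the effective number of samples near $y$. By~\eqref{eq:L}, the error to be bounded is
\begin{equation}
\mathcal{E}\triangleq\frac4\eps\{\tilde Lg\}(i,\vartheta)-\Delta_\man f(y)
=\frac1{\sqrt\eps}\cdot\frac{\sum_{j=1}^NH(x_j)}{\sum_{j=1}^NG(x_j)}. \label{eq:ratio}
\end{equation}
Rotations are isometries of $\man$ and so preserve the uniform distribution. By Fubini's theorem,
\begin{equation}
\E\,\av[F]=\E F. \label{eq:invariance}
\end{equation}
Hence the means of $G$ and $H$ are given by the classical expansion~\cite{CL,Singer} for the standard graph Laplacian, in which rotations play no role.

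\begin{prop}\label{prop:bias}
Uniformly in $y\in\man$ and $0<\eps\le1$,
\begin{align*}
(\pi\eps)^{-d/2}\int_\man k_\eps(x)\,dx&=1+O(\eps),\\
(\pi\eps)^{-d/2}\int_\man k_\eps(x)\,[f(y)-f(x)]\,dx&=\frac\eps4\Delta_\man f(y)+O(\eps^2).
\end{align*}
\end{prop}

We include a proof in Section~\ref{app:prop}. It follows that $\int_\man k_\eps u\,dx=O(\eps^{d/2+3/2})$, and so, for $\eps_0$ small enough,
\begin{equation}
N\,\E G\ge cn,\qquad\qquad N\,|\E H|\le Cn\eps^{3/2}. \label{eq:means}
\end{equation}

\subsection{The variance term}\label{app:variance}

The gain of one dimension comes from the first inequality in the next lemma, proved in Section~\ref{app:lem}. The second inequality is needed only for small samples.

\begin{lem}[Height of the averaged kernel]\label{lem:height}
For every $x\in\CD$ we have $\av[k_{2\eps}](x)\le 2/K$. Moreover, $\av[k_\eps](y)\ge1/(e\pi MK)$.
\end{lem}

The function $f$ extends to a smooth compactly supported function on $\CD$, so it is Lipschitz for the Euclidean distance. Thus $|u(x)|\le C(1+\Vert x-y\Vert/\sqrt\eps)$. As $(1+t)e^{-t^2/2}$ is bounded for $t\geq0$, we get $k_\eps(1+|u|)\le Ck_{2\eps}$, and hence
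\begin{equation*}
G+|H|\le CK\av[k_{2\eps}].
\end{equation*}
We bound the maximum of the right-hand side by Lemma~\ref{lem:height}, and its mean by~\eqref{eq:invariance} and Proposition~\ref{prop:bias}. This gives a constant $b$ such that both $Z=G/b$ and $Z=H/b$ satisfy
\begin{equation}
|Z|\le 1,\qquad\qquad N\,\E|Z|\le n. \label{eq:maxmean}
\end{equation}

These two bounds imply concentration, by the usual proof of Bernstein's inequality. Let $0<\lambda\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, and $Z^2\le|Z|$, we have $\E e^{\pm\lambda Z}\le\exp\{\pm\lambda\E Z+\lambda^2\E|Z|\}$. By independence and Markov's inequality,
\begin{equation*}
\Pr\Big\{\Big|\sum_{j\ne i}\big(Z(x_j)-\E Z\big)\Big|>\lambda n+\frac s\lambda\Big\}\le 2e^{\lambda^2n}\,e^{-\lambda^2n-s}=2e^{-s}.
\end{equation*}
Take $\lambda=\sqrt{s/(n+s)}$, so that $\lambda n+s/\lambda\le2\sqrt{s(n+s)}$. The missing term satisfies $|Z(x_i)-\E Z|\le2\le2\sqrt{s(n+s)}$. Therefore, with probability at least $1-4e^{-s}$, both choices of $Z$ satisfy
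\begin{equation*}
\Big|\sum_{j=1}^NZ(x_j)-N\,\E Z\Big|\le4\sqrt{s(n+s)}.
\end{equation*}
On this event, \eqref{eq:means} gives
\begin{equation}
\Big|\sum_{j=1}^NH(x_j)\Big|\le Cn\eps^{3/2}+C\sqrt{s(n+s)},\qquad\quad
\sum_{j=1}^NG(x_j)\ge cn-C\sqrt{s(n+s)}. \label{eq:sums}
\end{equation}

It remains to substitute~\eqref{eq:sums} into~\eqref{eq:ratio}. If $n\ge C_0s$ for a sufficiently large constant $C_0\geq1$, then the denominator is at least $cn/2$, and
\begin{equation}
|\mathcal{E}|\le C\eps+C\sqrt{\frac{s}{n\eps}}. \label{eq:large}
\end{equation}
If $n<C_0s$, then the numerator is at most $Cs$ in absolute value, while the denominator is at least $G(x_i)=G(y)\ge c$ by Lemma~\ref{lem:height}. In that case
\begin{equation}
|\mathcal{E}|\le\frac{Cs}{\sqrt\eps}\le\frac{Cs^{3/2}}{\sqrt{n\eps}}. \label{eq:small}
\end{equation}
Since $n\ge\rho N\eps^{(d-1)/2}$ by~\eqref{eq:defs}, the bounds~\eqref{eq:large} and~\eqref{eq:small} prove both assertions of the theorem. \qed

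\begin{remark}
As $G$ and $H$ are bounded, \eqref{eq:sums} remains true when the term $j=i$ is omitted. Hence, for $n\geq C_0s$, the bound~\eqref{eq:large} also holds for the variant in~\cite[Section~4.1]{LS} in which the weights $W_{i,i}$ are set to zero.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:prop}

We write $\man$ near $y$ as a graph over its tangent space, which we identify isometrically with $\mathbb{R}^d$:
\begin{equation*}
x(v)=y+v+h(v),\qquad \Vert v\Vert<2r.
\end{equation*}
Here $h$ takes values in the normal space, $h(0)=0$ and $h'(0)=0$. By compactness, $r>0$ can be chosen independently of $y$ so that the graph contains all points of $\man$ within distance $r$ of $y$, and so that each derivative of $h$ is bounded uniformly in $y$. We have $\Vert x(v)-y\Vert^2=\Vert v\Vert^2+\Vert h(v)\Vert^2$, and the metric tensor is $I+h'(v)^Th'(v)=I+O(\Vert v\Vert^2)$. Consequently, the volume density is $J(v)=1+O(\Vert v\Vert^2)$, and $\Delta_\man=-\sum_{a=1}^d\partial^2/\partial v_a^2$ at $v=0$.

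Fix a smooth cutoff $0\leq\chi\leq1$ with compact support in $\{\Vert v\Vert<2r\}$ and equal to $1$ on $\{\Vert v\Vert\le r\}$. Let $F$ be either $1$ or $f(y)-f$. The substitution $v=\sqrt\eps\,w$ gives
\begin{equation*}
\eps^{-d/2}\int_\man k_\eps F\,dx=\Phi(\sqrt\eps)+O\big(\eps^{-d/2}e^{-r^2/\eps}\big)=\Phi(\sqrt\eps)+O(\eps^2),
\end{equation*}
where, for $|t|\leq1$,
\begin{equation}
\Phi(t)=\int_{\mathbb{R}^d}e^{-\Vert w\Vert^2}\Big[e^{-\Vert h(tw)/t\Vert^2}\chi(tw)J(tw)\Big]F(x(tw))\,dw, \label{eq:Phi}
\end{equation}
and the integrand is taken to be zero where $\chi(tw)=0$. The quotient $h(tw)/t=\int_0^1h'(\tau tw)\,w\,d\tau$ is smooth in $t$, also at $t=0$. Each $t$-derivative of the integrand is thus bounded by $e^{-\Vert w\Vert^2}$ times a polynomial in $\Vert w\Vert$, uniformly in $t$ and $y$, so $\Phi$ has uniformly bounded derivatives of each order. The substitution $w\mapsto-w$ shows that $\Phi$ is even, whence
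\begin{equation*}
\Phi(\sqrt\eps)=\Phi(0)+\frac{\eps}{2}\,\Phi''(0)+O(\eps^2).
\end{equation*}

At $t=0$, the square bracket in~\eqref{eq:Phi} has value $1$ and $t$-derivative $0$. For $F=1$ we get $\Phi(0)=\pi^{d/2}$, which is the first claim. For $F=f(y)-f$ we have $F(y)=0$, so $\Phi(0)=0$. Denoting by $Q$ the Hessian of $v\mapsto F(x(v))$ at $0$, we also get
\begin{equation*}
\Phi''(0)=\int_{\mathbb{R}^d}e^{-\Vert w\Vert^2}\,w^TQw\,dw=\frac{\pi^{d/2}}{2}\operatorname{tr}Q=\frac{\pi^{d/2}}{2}\Delta_\man f(y),
\end{equation*}
which gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:height}}\label{app:lem}

Rotating $x$ does not change $\av[k_{2\eps}](x)$, so we may assume that $x$ is a point of its orbit nearest to $y$. Then, for every $\varphi$,
\begin{equation*}
\Vert y^\varphi-y\Vert\le\Vert y^\varphi-x^\varphi\Vert+\Vert x^\varphi-y\Vert=\Vert y-x\Vert+\Vert x^\varphi-y\Vert\le2\Vert x^\varphi-y\Vert,
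\end{equation*}
and therefore
\begin{equation}
\av[k_{2\eps}](x)\le\av[k_{8\eps}](y). \label{eq:triangle}
\end{equation}
On the orbit of $y$ the distances are explicit. By~\eqref{eq:rotation},
\begin{equation}
\Vert y^\varphi-y\Vert^2=4\rho^2\sum_{m\ne0}p_m\sin^2(m\varphi/2),\qquad\quad p_m=\frac1{\rho^2}\sum_{\ell=1}^{\ell_m}|y_{m,\ell}|^2, \label{eq:orbit}
\end{equation}
where $\sum_{m\neq0}p_m=1$. Convexity of the exponential gives
\begin{equation*}
\av[k_{8\eps}](y)\le\sum_{m\ne0}\frac{p_m}{2\pi}\int_{-\pi}^{\pi}\exp\Big\{-\frac{\rho^2\sin^2(m\varphi/2)}{2\eps}\Big\}\,d\varphi.
\end{equation*}
By periodicity, each of these integrals equals the one with $m=1$. Since $|\sin(\varphi/2)|\ge|\varphi|/\pi$ on $[-\pi,\pi]$,
\begin{equation*}
\av[k_{8\eps}](y)\le\frac1{2\pi}\int_{-\infty}^{\infty}\exp\Big\{-\frac{\rho^2\varphi^2}{2\pi^2\eps}\Big\}\,d\varphi=\sqrt{\frac\pi2}\cdot\frac{\sqrt\eps}{\rho}.
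\end{equation*}
Together with~\eqref{eq:triangle} and the trivial bound $\av[k_{2\eps}]\le1$, this proves the first inequality.

For the second inequality, \eqref{eq:orbit} gives $\Vert y^\varphi-y\Vert\le M\rho|\varphi|$. Hence $k_\eps(y^\varphi)\ge1/e$ on the interval $|\varphi|\le1/(MK)$, which is a fraction $1/(\pi MK)$ of $[-\pi,\pi]$. \qed

\section{Other compact groups}\label{app:groups}

Let $\mathcal{G}$ be a compact group of unitary matrices that preserves $\man$. As in~\cite{RHCKS,HK}, define $\tilde L$ by~\eqref{eq:L} with the rotations replaced by $\mathcal{G}$ and $d\varphi/2\pi$ replaced by its Haar probability measure. Define $\av$ likewise. The orbit of the evaluation point $y$ is a compact submanifold without boundary, of some dimension $q$, and $\av[F](y)$ is the mean of $F$ with respect to its volume.

The first formula of Proposition~\ref{prop:bias}, applied to this orbit, shows that for small $\eps$ the quantity $\av[k_\eps](y)$ lies between two positive multiples of $\eps^{q/2}$ (for $q=0$ the orbit is finite and this is immediate). The proof of~\eqref{eq:triangle} used only that the group is compact and acts by isometries. Hence Lemma~\ref{lem:height} holds with $K=\eps^{-q/2}$, up to constants depending on the orbit. Sections~\ref{app:bias} and~\ref{app:variance} then apply unchanged with $n=N\eps^{(d-q)/2}$. Conditionally on $x_i$, with probability at least $1-4e^{-s}$,
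\begin{equation*}
|\mathcal{E}|\le\frac{Cs^{3/2}}{N^{1/2}\eps^{1/2+(d-q)/4}}+C\eps,
\end{equation*}
where $C$ now depends on $\man$, $f$ and the orbit of $x_i$. For $q=\dim\mathcal{G}$ this is the rate obtained in~\cite{RHCKS,HK}.

\end{appendices}

\end{document}
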